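\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathbb F}
\newcommand{\Fs}{\mathbb F_{\rm soc}}
\newcommand{\Sp}{\mathbb S_+}
\newcommand{\lb}{\overline\ell}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Note on the Convex Hull of Branch Flow Models with Line Shunts and Terminal Current Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the power flows of a radial network that respect voltage limits and current limits at both
terminals of each line, with no bounds on injections. Without line shunts the second-order cone
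relaxation of this set is its convex hull. In this note we show that the property depends on one number
per line, the product of its two shunt factors. It persists when the product is real. For every
fixed rational line model with a nonreal product, linear optimization is weakly NP-hard on paths of
identical lines. Moreover, for suitable limits on a path of $L$ such lines, exact second-order cone and
semidefinite descriptions of the hull have size $2^{\Omega(\sqrt L)}$ and $2^{\Omega(L^{1/13})}$
respectively. Arbitrarily small charging on a lossy line suffices. We also give an explicit overload of the
ratings that makes the hull contain the relaxation, provided the rated series voltage drop does not exceed
the bus voltage. This overload is asymptotically tight for short lines.
\end{abstract}

\section{Introduction}

The DistFlow equations \cite{Baran} lead to a second-order cone program (SOCP) relaxation of optimal
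power flow (OPF) on radial networks \cite{Jabr,Farivar}. Zhou and Low \cite{ZhouLow} add line shunts to
this model. A line then has two different terminal currents, each with its own limit, and the shunts enter through
two factors $\alpha_{jk},\alpha_{kj}$. Under mild sign conditions on the line parameters they prove that
the relaxation stays exact if injections have no lower bounds and the cost is increasing.

Without shunts more is true. If the only constraints are voltage and current limits, the relaxation has no
gap for \emph{any} linear cost, so it is the convex hull of the feasible set. This follows from the half-plane
criterion of \cite{Bose,Sojoudi}; see also \cite{ZhangTse,LowII}. Linear costs of arbitrary sign arise
when prices are negative, when worst-case losses are sought, and when injection bounds are dualized.

Shunts and binding current limits are known to cause difficulties for the relaxation
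\cite{Christakou}, and conservative modifications of OPF that avoid them are developed in \cite{Nick,Liu}.
Gaps caused by generation lower bounds are analyzed in \cite{Kocuk}. AC feasibility is NP-hard on stars
\cite{Lehmann} and strongly NP-hard on meshed networks \cite{Verma}. Both reductions rely on injection
constraints, and neither involves shunts. These works do not decide whether some other tractable
model recovers the convex hull once shunts are present.

We show that in general none does, and we identify the line models for which one exists.
If $\alpha_{jk}\alpha_{kj}$ is real on every line, the relaxation is still the convex hull. Otherwise,
for moderate ratings, its error is covered by an explicit overload (Theorem~\ref{thm:hull}).
For every rational line model with $\alpha_{jk}\alpha_{kj}$ not real, linear optimization on paths is
NP-hard, and the hull need not have a semidefinite description of polynomial size
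(Theorem~\ref{thm:lower}). The second statement uses no complexity assumption.
Hardness persists for short cables with a common rating and a uniform negative price, a problem that is
trivial without charging (Theorem~\ref{thm:cable}).

Our lower bounds rest on costs that are not increasing, so they are consistent with \cite{ZhouLow}.
They show that its monotonicity assumption, which is superfluous for linear costs when there are neither
shunts nor injection bounds, cannot be dropped in the presence of shunts.

\section{Background}

\noindent\emph{Notations.}
We write $\ii:=\sqrt{-1}$, $a^*$ for the conjugate of $a\in\mathbb C$, and
$\langle a,b\rangle:=\re(a^*b)$. Inequalities between vectors are entrywise. A complex number is rational
if its real and imaginary parts are. The cone of $d\times d$ real positive semidefinite matrices is $\Sp^d$.

\vspace{0.1in}\noindent\textbf{Branch flow model.}
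The network is a tree with $L$ lines. Line $j\sim k$ is a $\Pi$ circuit with series impedance
$z_{jk}=z_{kj}\neq0$ and shunt admittances $y^m_{jk}$ at $j$ and $y^m_{kj}$ at $k$. With the
\emph{shunt factors} $\alpha_{jk}:=1+z_{jk}y^m_{jk}$, the terminal currents satisfy
\begin{equation}\label{eq:ohm}
z_{jk}I_{jk}=\alpha_{jk}V_j-V_k .
\end{equation}
The model of \cite{ZhouLow} has variables $x:=(s,v,\ell,S)$, where $s_j=p_j+\ii q_j$ is the injection at
bus $j$ and $v_j$, $\ell_{jk}$, $S_{jk}$ stand for $|V_j|^2$, $|I_{jk}|^2$, $V_jI_{jk}^*$.
It consists of $v_1=1$ and, for all buses and both directions of all lines,
\begin{subequations}\label{eq:bfm}
\begin{align}
s_j&=\textstyle\sum_{k:j\sim k}S_{jk}\\
|\alpha_{jk}|^2v_j-v_k&=2\re(\alpha_{jk}z_{jk}^*S_{jk})-|z_{jk}|^2\ell_{jk}\\
\alpha_{jk}^*v_j-z_{jk}^*S_{jk}&=(\alpha_{kj}^*v_k-z_{kj}^*S_{kj})^*\\
v_j\ell_{jk}&=|S_{jk}|^2 \label{eq:quad}
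\end{align}
\end{subequations}
Let $w_{jk}:=\alpha_{jk}^*v_j-z_{jk}^*S_{jk}$. The linear equations in \eqref{eq:bfm} say that
$w_{kj}=w_{jk}^*$ and that $x$ is a linear function of $(v,w)$, with
\begin{equation}\label{eq:ell}
|z_{jk}|^2\ell_{jk}=|\alpha_{jk}|^2v_j+v_k-2\re(\alpha_{jk}w_{jk}).
\end{equation}
They also give $|z_{jk}|^2(v_j\ell_{jk}-|S_{jk}|^2)=v_jv_k-|w_{jk}|^2$.
On a tree the solutions with $v>0$ therefore correspond to nonzero phasors $V$ with $V_1=1$, through
$w_{jk}=V_jV_k^*$.

\vspace{0.1in}\noindent\textbf{Feasible set and SOCP relaxation.}
Given finite voltage limits $0<\underline v\le\overline v$ and current limits $\lb$, let
\[
\F(\lb):=\{x \mid x\text{ satisfies \eqref{eq:bfm}},\ \underline v\le v\le\overline v,\ \ell\le\lb\}.
\]
Define $\Fs(\lb)$ likewise with \eqref{eq:quad} replaced by $v_j\ell_{jk}\ge|S_{jk}|^2$, that is,
$|w_{jk}|^2\le v_jv_k$. We often omit $\lb$. Both sets are compact and $\Fs$ is convex. Hence the
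relaxation has no gap for all linear costs if and only if $\conv\F=\Fs$.

\vspace{0.1in}\noindent\textbf{Lifts.}
Let $\mathcal K=(\Sp^d)^r$. A convex set has a \emph{$\mathcal K$-lift} if it is a linear image of the
intersection of $\mathcal K$ with an affine subspace. An SOCP description with auxiliary variables gives an
$(\Sp^2)^r$-lift with $r$ at most proportional to its size \cite{FawziParrilo}.
Let ${\rm COR}(m):=\conv\{yy^T\mid y\in\{0,1\}^m\}$, a full-dimensional polytope in the space of symmetric
matrices. We use three known facts.
\begin{itemize}
\item[F1] A full-dimensional polytope has a $\mathcal K$-lift if and only if there are
$U_f,W_i\in\mathcal K$ such that the slack of vertex $i$ in facet inequality $f$ is $\tr(U_fW_i)$
\cite[Thm.~3.3, Cor.~2.6]{GPT}.
\item[F2] For $m\ge2$, every $(\Sp^2)^r$-lift of ${\rm COR}(m)$ has $r\ge(9/7)^{m/2}/\sqrt7$
\cite[Thm.~1]{FawziParrilo}.
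\item[F3] Every $\Sp^d$-lift of ${\rm COR}(m)$ has $d\ge2^{\Omega(m^{2/13})}$ \cite[Thm.~1.1]{LRS}.
\end{itemize}

\section{Convex hull with line shunts}

Let $\chi_{jk}:=0$ if $\alpha_{jk}\alpha_{kj}$ is real, and otherwise
\[
\chi_{jk}:=\tfrac12\,|\angle(\alpha_{jk}\alpha_{kj})|\in(0,\pi/2).
\]
We use two conditions, each imposed on both directions of every line.
\begin{itemize}
\item[C1] The product $\alpha_{jk}\alpha_{kj}$ is real.
\item[C2] $|z_{jk}|^2\,\lb_{jk}\le\underline v_k$.
\end{itemize}
Condition C2 says that rated current causes a drop across the series impedance no larger than the bus voltage.
The theorems are proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:hull}
\leavevmode
\begin{enumerate}
\item If C1 holds then $\conv\F(\lb)=\Fs(\lb)$.
\item If C2 holds then
\[
\conv\F(\lb)\subseteq\Fs(\lb)\subseteq\conv\F(\lb'),
\]
where
\begin{equation}\label{eq:over}
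\sqrt{\lb'_{jk}}:=\sqrt{\lb_{jk}}+\frac{\chi_{jk}\sqrt{\overline v_k}}{|z_{jk}|}.
\end{equation}
\end{enumerate}
\end{theorem}

Part 1 is essentially contained in \cite{Bose,Sojoudi} and is included as the easy side of the dichotomy.
It covers lines without shunts, purely reactive lines, and an impedance in series with an ideal transformer
of real ratio. Its proof also works for arbitrary lines if only one terminal of each is limited.

Condition C1 fails for ordinary lines. By a \emph{cable of length $h$} we mean a line with
\begin{equation}\label{eq:cable}
z_{jk}=h\zeta,\quad \zeta:=r_0+\ii x_0,\quad y^m_{jk}=y^m_{kj}=\ii hb_0/2,
\end{equation}
where $r_0,x_0,b_0>0$. If $h^2x_0b_0<2$ then
\[
\tan\chi_{jk}=\frac{h^2r_0b_0}{2-h^2x_0b_0}>0 .
\]
For a short cable the overload in \eqref{eq:over} is thus about $r_0/|\zeta|$ times the current drawn by one shunt.

\vspace{0.1in}\noindent\textbf{A two-bus example.}
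Take one cable with $h^2x_0b_0<2$, fix $v_1=v_2=1$, and limit both currents by $\overline I$. Write
$\alpha_{12}=\alpha_{21}=|\alpha|e^{\ii\chi}$ and suppose
\[
|z|^2\overline I^2=1+|\alpha|^2-2|\alpha|\cos\theta,\qquad \chi<\theta<\pi/2 .
\]
By \eqref{eq:ell} the limits read $\langle e^{\pm\ii\chi},w_{12}\rangle\ge\cos\theta$.
The loss is $p_1+p_2=2g(1-\re w_{12})$ with $g:=\re(1/z)$. Its maximum is
\begin{align*}
&2g\,(1-\cos(\theta-\chi))&&\text{over }\F,\\
&2g\,(1-\cos\theta/\cos\chi)&&\text{over }\Fs .
\end{align*}
The ratio of the second value to the first is
\[
\frac{\sin\frac{\theta+\chi}2}{\cos\chi\,\sin\frac{\theta-\chi}2},
\]
which is unbounded as $\theta\downarrow\chi$. For $z=0.03+0.04\ii$, $y^m=0.2\ii$ and $\overline I=1$ it is
about $1.28$.

Now fix $\overline I$ and let $h\to0$. Then $\chi=\Theta(h^2)$, $\theta=|z|\overline I+O(h^3)$, and
$\arccos(\cos\theta/\cos\chi)=\theta+O(h^3)$. For a power flow to attain the relaxed maximum, $\theta$ must
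be increased by at least $\chi-O(h^3)$. The rating must then be increased by at least
$(1-O(h))\chi/|z|$. Hence the overload in \eqref{eq:over} cannot be reduced by any constant factor.

\section{Lower bounds}

\subsection{Paths of identical lines}

The example shows that one particular relaxation has a gap. The next result applies to every algorithm and to
every exact semidefinite description.

\begin{theorem}\label{thm:lower}
Fix a $\Pi$ circuit with rational parameters that violates C1. Consider paths of copies of this line,
in alternating orientations, with rational voltage and current limits that may vary along the path and with
$\F\ne\emptyset$.
\begin{enumerate}
\item Given such a path and a rational $\delta>0$ in binary, it is NP-hard to compute within $\delta$ the
maximum over $\F$ of the sum of all entries of $\ell$.
\item For every $m\ge2$ there is such a path with $L=2m^2$ lines for which every $(\Sp^2)^r$-lift of
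$\conv\F$ has
\[
r\ge(9/7)^{m/2}/\sqrt7=2^{\Omega(\sqrt L)},
\]
and every $\Sp^d$-lift has $d\ge2^{\Omega(L^{1/13})}$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:hull} and~\ref{thm:lower} classify all rational $\Pi$ circuits. Under C1, one cone per
line and $O(L)$ linear constraints describe the hull. Otherwise no semidefinite description of polynomial
size exists for all limits, however close $\alpha_{jk}$ and $\alpha_{kj}$ are to 1.

\begin{remark}
The mechanism is geometric. Given $V_j$, running both terminals at their limits places $V_k$ on two circles,
centered at $\alpha_{jk}V_j$ and $V_j/\alpha_{kj}$. Their two intersection points are mirror images in the
straight line through the centers. They have the same magnitude only if that line passes through the origin,
which is C1. Otherwise each saturated line makes a binary choice that is visible in $v_k$, and these
choices accumulate along a path. The accumulation is modeled on the ruler-folding reduction of \cite{HJW}.
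The passage from subset sums to lower bounds on lifts follows \cite{AvisTiwary,Pokutta}.
\qed
\end{remark}

\subsection{Cables under a negative price}

Theorem~\ref{thm:lower} encodes the instance in the limits. We can instead use a common rating and a common
voltage band, and encode it in the line lengths. The cost is then $-\sum_jp_j$, which represents a uniform
negative price or, equivalently, the search for the largest real power loss.

\begin{theorem}\label{thm:cable}
Fix rationals $r_0,x_0,b_0,\overline I,h_0>0$ and $0<v_{\min}<1<v_{\max}$. Consider paths of cables
\eqref{eq:cable} with rational lengths at most $h_0$. Let every terminal have limit $\overline I^2$, let
$v_j=1$ at both ends of the path, and let $v_{\min}\le v_j\le v_{\max}$ elsewhere. Given the lengths and a rational
$\delta>0$ in binary, it is NP-hard to compute $\max_{\F}\sum_jp_j$ within $\delta$, even when $\F\neq\emptyset$.
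\end{theorem}

If $b_0=0$ and $h_0|\zeta|\overline I\le2$, the maximum is simply $r_0\overline I^2$ times the total
length. It is attained with $v_j=1$ at all buses and every line at its rating.
If $b_0>0$ and the price is positive, the instances in our proof are solved by the SOCP, by
\cite[Thm.~2]{ZhouLow}. Hardness thus needs both the charging and the negative price.

\begin{remark}
Suppose injection bounds are added to an OPF problem with linear cost and then dualized. Evaluating the dual
function is linear optimization over $\F$. Under C1 this is an SOCP. For cables it is NP-hard, by
Theorem~\ref{thm:cable}.
\qed
\end{remark}

\begin{remark}
The hardness in both theorems is of the weak kind, since $\delta$ may be exponentially small, and the size bounds
concern exact descriptions. On trees there are linear programming approximations of size polynomial in the
inverse of the tolerance \cite{Munoz}.
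\qed
\end{remark}

\section{Conclusion}

For radial networks with voltage and terminal current limits and free injections, the SOCP relaxation is
the convex hull when each product $\alpha_{jk}\alpha_{kj}$ is real (Theorem~\ref{thm:hull}).
For every other rational line model there are paths on which linear optimization is NP-hard and the hull has no
small semidefinite description (Theorem~\ref{thm:lower}). Short cables under a uniform negative price are already
hard (Theorem~\ref{thm:cable}). What survives under C2 is exactness up to the overload \eqref{eq:over}.

\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:hull}}

\begin{proof}
Since $\Fs$ is convex and contains $\F$, it contains $\conv\F$. For the other inclusions fix $x\in\Fs(\lb)$ and
keep $v$ fixed. The constraints on different lines are then independent, and $x$ is affine in $w$. It therefore
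suffices to write each
\[
\omega:=w_{jk}/\sqrt{v_jv_k},\qquad|\omega|\le1,
\]
as a convex combination of points of the unit circle that satisfy the required limits on line $j\sim k$.

Suppose $\alpha_{jk}\alpha_{kj}$ is real. Then $\alpha_{jk}^*$ and $\alpha_{kj}$ are linearly dependent over
$\mathbb R$, so some nonzero direction is orthogonal to both. By \eqref{eq:ell}, moving $\omega$ in this
direction changes neither $\ell_{jk}$ nor $\ell_{kj}$. The endpoints of the resulting chord are the desired
points. This proves part 1, and part 2 for such lines.

Now suppose $\chi:=\chi_{jk}>0$ and C2 holds. By \eqref{eq:ell} the two limits read
\begin{equation}\label{eq:caps}
\langle e_1,\omega\rangle\ge\cos\theta_1,\qquad\langle e_2,\omega\rangle\ge\cos\theta_2,
\end{equation}
where $e_1:=\alpha_{jk}^*/|\alpha_{jk}|$ and $e_2:=\alpha_{kj}/|\alpha_{kj}|$. The right-hand sides are
positive by C2 and at most 1 by feasibility, so we may take $\theta_1,\theta_2\in[0,\pi/2)$. The angle between
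$e_1$ and $e_2$ is $2\chi$. Choose orthonormal coordinates in which $e_1=e^{-\ii\chi}$ and $e_2=e^{\ii\chi}$.
Within the unit disk, inequality $i$ of \eqref{eq:caps} describes the convex hull of the arc $\Gamma_i$ of
points within angle $\theta_i$ of $e_i$. Put
\[
\theta:=(\theta_1+\theta_2)/2,\qquad\beta:=(\theta_1-\theta_2)/2 .
\]
The point $\omega/|\omega|$ lies on both arcs, so $\theta\ge\chi$.

If $|\beta|\ge\chi$ then one arc contains the other. Thus $\omega$ is in the hull of the smaller arc, whose
points satisfy both original limits.

If $|\beta|<\chi$ then
\[
e^{\ii\beta}=\frac{\sin(\chi-\beta)}{\sin2\chi}\,e_1+\frac{\sin(\chi+\beta)}{\sin2\chi}\,e_2
\]
with positive coefficients. Combining \eqref{eq:caps} with these weights gives
\[
\langle e^{\ii\beta},\omega\rangle\ge\frac{\cos\theta}{\cos\chi}\cos^2\beta
+\frac{\sin\theta}{\sin\chi}\sin^2\beta\ge\cos\theta .
\]
Hence $\omega$ is in the hull of the arc $\{e^{\ii\varphi}\mid-\theta_2\le\varphi\le\theta_1\}$. Because
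$|\theta_1-\theta_2|<2\chi$, every point of this arc is within angle $\chi$ of $\Gamma_1$ and within angle
$\chi$ of $\Gamma_2$. In the original coordinates, a point $\omega'$ of the unit circle has
\[
|z_{jk}|\sqrt{\ell_{jk}}=|\alpha_{jk}\sqrt{v_j}-\sqrt{v_k}\,\omega'^*| .
\]
Rotating $\omega'$ by at most $\chi$ changes this by at most $\chi\sqrt{v_k}$. The same holds with $j$ and $k$
exchanged. So all points of the arc satisfy the limits \eqref{eq:over}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let the fixed line have impedance $z$ and shunt factors $\alpha$ at its first end and $\alpha'$ at its second.
Both factors are nonzero. Define
\[
c:=\alpha,\quad c':=1/\alpha',\quad D:=|c'-c|^2,\quad E:=c^*(c'-c).
\]
As C1 fails, $D>0$ and $\gamma:=\im E=-\im(\alpha\alpha')/|\alpha'|^2\neq0$.
For a copy of the line with first end $j$ and second end $k$, normalize the currents as
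\[
\lambda:=|z|^2\ell_{jk}/D,\qquad\lambda':=|z|^2\ell_{kj}/(|\alpha'|^2D).
\]
Let $\Delta(v,\lambda,\lambda'):=4v\lambda-(v+\lambda-\lambda')^2$, and for $\sigma=\pm1$ let
\[
\Phi_\sigma(v,\lambda,\lambda'):=|c|^2v+D\lambda+(v+\lambda-\lambda')\re E-\sigma\gamma\sqrt\Delta .
\]

\begin{lemma}\label{lem:branch}
Given $v_j>0$ and $\lambda,\lambda'$ with $\Delta(v_j,\lambda,\lambda')>0$, exactly two ratios $V_k/V_j$
produce these currents. They can be labeled by $\sigma=\pm1$ so that $v_k=\Phi_\sigma(v_j,\lambda,\lambda')$.
\end{lemma}

\begin{proof}
Write $V_k/V_j=c+(c'-c)t$ with $t\in\mathbb C$. By \eqref{eq:ohm}, $\lambda=v_j|t|^2$ and
$\lambda'=v_j|t-1|^2$. These equations are equivalent to
\[
2v_j\re t=v_j+\lambda-\lambda',\qquad 2v_j\im t=\sigma\sqrt\Delta,\quad\sigma=\pm1 .
\]
Substitute them into $v_k=v_j(|c|^2+D|t|^2+2\re(Et))$.
\end{proof}

\noindent\textbf{Choice of constants.}
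For $\tau>0$ let $\lambda_0:=(1+\tau^2)/4$, so that $\Delta(1,\lambda_0,\lambda_0)=\tau^2$. With
$\mu:=|c|^2+\re E$, the value of $\Phi_\sigma$ and its derivative in $v$ at $(1,\lambda_0,\lambda_0)$ are
\[
\Phi^0_\sigma=\mu+D\lambda_0-\sigma\gamma\tau,\qquad
\Psi_\sigma=\mu-\sigma\gamma\,\frac{2\lambda_0-1}{\tau}.
\]
Direct computation gives
\[
\Phi^0_+\Psi_--\Phi^0_-\Psi_+=\frac{2\gamma\lambda_0}{\tau}\big(D(2\lambda_0-1)-2\mu\big).
\]
Since $D,\gamma\ne0$, each of these five quantities vanishes for only finitely many $\tau$. Fix a rational
$\tau>0$ at which none does. Then $\Phi^0_+$ and $\Phi^0_-$ are distinct, and they are positive by
Lemma~\ref{lem:branch}. The rational numbers
\[
\kappa_\sigma:=1-\Phi^0_\sigma/\Psi_\sigma
\]
satisfy $\kappa:=\kappa_+-\kappa_-\ne0$. Fix a rational $\varrho\in(0,1)$ such that, on the cube
\[
B:=\{(v,\lambda,\lambda')\mid|v-1|,|\lambda-\lambda_0|,|\lambda'-\lambda_0|\le\varrho\},
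\]
we have $\Delta>0$ and $\partial_v\Phi_\pm\ne0$, and the sets $\Phi_+(B)$ and $\Phi_-(B)$ are disjoint subsets
of $(0,\infty)$. These constants, and those hidden in $O(\cdot)$ below, depend only on the fixed line.

\vspace{0.1in}\noindent\textbf{Construction.}
Let $a_1,\dots,a_n$ be nonzero integers, $A:=\sum_i|a_i|$, and $T$ an integer with $|T|\le A$. Let $\eps>0$ be
rational. Take a path on buses $1,\dots,2n+1$ in which every line has its first end at an odd bus, and write
$u_i:=v_{2i+1}$. Thus $u_0=1$. Impose the following limits.
\begin{itemize}
\item Between buses $2i-1$ and $2i$: $\lambda,\lambda'\le\lambda_0$.
\item Between buses $2i+1$ and $2i$: $\lambda,\lambda'\le\lambda_0(1+\eps a_i)$.
\item At even buses, $v$ lies in a fixed compact interval in $(0,\infty)$ that has rational endpoints and
contains $\Phi_+(B)\cup\Phi_-(B)$.
\item $|u_i-1|\le\varrho$ for $i<n$, and $|u_n-\hat u|\le\eps|\kappa|/3$, where
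$\hat u:=1+\eps(\kappa_-\sum_ia_i+\kappa T)$.
\end{itemize}
Let $\Xi:=\{\xi\in\{0,1\}^n\mid a^T\xi=T\}$. We identify a vector $\xi\in\{0,1\}^n$ with the signs
$\sigma_i=2\xi_i-1$.

\begin{lemma}\label{lem:path}
There is a constant $\eps_0>0$ such that the following hold whenever $\eps\le\eps_0/A^3$.
\begin{enumerate}
\item $\F\ne\emptyset$.
\item If $x\in\F$ and $\ell\ge\lb-\eps^2$ entrywise, then the two lines at bus $2i$ have the same label
$\sigma_i$, the corresponding $\xi$ is in $\Xi$, and $v_{2i}=\Phi^0_{\sigma_i}+O(\eps A)$.
\item For each $\xi\in\Xi$ there is exactly one $x^\xi\in\F$ with $\ell=\lb$ and labels $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $\eps_0$ small enough for each step.

1) Let $\eta$ be a ratio given by Lemma~\ref{lem:branch} for $v_j=1$ and
$\lambda=\lambda'=\lambda_0-\varrho/2$. Set $V=\eta$ at even buses and $V=1$ at odd buses, except that
$V_{2n+1}=\sqrt{\hat u}$. The voltage limits hold. All normalized currents are
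$\lambda_0-\varrho/2+O(\eps A)$, so the current limits hold too.

2) On every line the triple $(v_j,\lambda,\lambda')$ lies in $B$. Both lines at bus $2i$ determine $v_{2i}$, and
$\Phi_+(B)\cap\Phi_-(B)=\emptyset$, so they have a common label $\sigma_i$. With
$\lambda_i:=\lambda_0(1+\eps a_i)$ we get
\begin{equation}\label{eq:step}
\Phi_{\sigma_i}(u_{i-1},\lambda_0,\lambda_0)=\Phi_{\sigma_i}(u_i,\lambda_i,\lambda_i)+O(\eps^2).
\end{equation}
On $B$ the functions $\Phi_\pm$ are smooth and $|\partial_v\Phi_\pm|$ is bounded away from zero. Hence
$u_i-u_{i-1}=O(\eps|a_i|)$ and $u_i=1+O(\eps A)$, which gives the estimate for $v_{2i}$.

Since $\Phi_\sigma$ is homogeneous of degree one, Taylor's formula and Euler's identity give
\begin{align*}
\Phi_\sigma(u_i,\lambda_i,\lambda_i)={}&\Phi^0_\sigma+\Psi_\sigma(u_i-1)\\
&+(\Phi^0_\sigma-\Psi_\sigma)\eps a_i+O(\eps^2A^2).
\end{align*}
The left side of \eqref{eq:step} has the same expansion with $u_{i-1}$ in place of $u_i$ and without the term
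in $a_i$. Therefore
\[
u_i-u_{i-1}=\kappa_{\sigma_i}\eps a_i+O(\eps^2A^2).
\]
Summing over $i$ and using $n\le A$,
\begin{equation}\label{eq:sum}
u_n-\hat u=\eps\kappa\,(a^T\xi-T)+O(\eps^2A^3).
\end{equation}
The error term is at most $\eps|\kappa|/3$ in magnitude. The limits on $u_n$ then force
$|a^T\xi-T|\le2/3$, so $\xi\in\Xi$.

3) For $\ell=\lb$ we must solve \eqref{eq:step} without its error term, for $i=1,\dots,n$ in turn. The right
side is strictly monotone in $u_i$ on $[1-\varrho,1+\varrho]$, with slope bounded away from zero. At
$u_i=u_{i-1}$ it differs from the left side by $O(\eps|a_i|)$. So if $|u_{i-1}-1|\le\varrho/2$, there is a unique
solution in this interval, within $O(\eps|a_i|)$ of $u_{i-1}$. The total displacement is $O(\eps A)\le\varrho/2$,
and the induction continues to $i=n$. The derivation of \eqref{eq:sum} applies and shows that $u_n$ meets its
limits. Lemma~\ref{lem:branch} now determines the voltage ratio on each line, and hence $x^\xi$.
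\end{proof}

We also need the fact that lifts survive limits. This is the closedness argument for positive semidefinite rank
in \cite{PSDrank}, which we repeat for products of cones.

\begin{lemma}\label{lem:limit}
Let $\mathcal K=(\Sp^d)^r$, and let $\mathcal P$ be a full-dimensional polytope with vertices $y_1,\dots,y_M$.
Suppose $y_i^\nu\to y_i$ as $\nu\to\infty$ and each $\mathcal P^\nu:=\conv\{y_1^\nu,\dots,y_M^\nu\}$ has a
$\mathcal K$-lift. Then $\mathcal P$ has a $\mathcal K$-lift.
\end{lemma}

\begin{proof}
Let $c_f^Ty\le b_f$ be the facet inequalities of $\mathcal P$, and let $b_f^\nu:=\max_ic_f^Ty_i^\nu$, so that
$b_f^\nu\to b_f$. For large $\nu$ the polytope $\mathcal P^\nu$ is full-dimensional. The inequality
$c_f^Ty\le b_f^\nu$ is valid and tight for it, so it is a nonnegative combination of its facet inequalities. Each
$y_i^\nu$ is a convex combination of its vertices. By F1 there are block-diagonal
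$U^\nu_f,W^\nu_i\in\mathcal K$ with
\[
b_f^\nu-c_f^Ty_i^\nu=\tr(U^\nu_fW^\nu_i).
\]
Let $G$ be the square root of $\sum_iW^\nu_i$ and $G^\dagger$ its pseudoinverse. Replace $U^\nu_f$ by
$GU^\nu_fG$ and $W^\nu_i$ by $G^\dagger W^\nu_iG^\dagger$. This preserves the block structure and the traces
above. Afterwards $\sum_iW_i^\nu$ is the orthogonal projection onto the range of $G$, and
$\tr U_f^\nu=\sum_i(b_f^\nu-c_f^Ty_i^\nu)$. So all factors are bounded and converge along a subsequence. Their
limits factor the slacks of $\mathcal P$, and F1 applies.
\end{proof}

\begin{proof}[Proof of part 1]
We reduce from \textsc{Subset Sum} \cite{Karp}, which asks whether $\Xi\ne\emptyset$. Take $\eps:=\eps_0/A^3$
with $\eps_0$ rational. The path then has polynomial encoding length. Let $\Sigma$ be the sum of all entries of
$\lb$. By Lemma~\ref{lem:path}, the maximum equals $\Sigma$ if $\Xi\neq\emptyset$ and is at most
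$\Sigma-\eps^2$ otherwise. Take $\delta:=\eps^2/3$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\xi$ consist of the $n=m^2$ bits $y_i$ for $1\le i\le m$ and $y_{ij},y'_{ij}$ for $i<j$. Number the pairs
$i<j$ by distinct positive integers $\nu(i,j)$, and let $a^T\xi=T$ be the equation
\[
\sum_{i<j}4^{\nu(i,j)}\big(y_i+y_j-2y_{ij}-y'_{ij}\big)=0 .
\]
All coefficients $a_i$ are nonzero. Each bracket is an integer of magnitude at most 3, so the equation holds only if
all brackets vanish. This means $y_{ij}=y_iy_j$ and $y'_{ij}=y_i+y_j-2y_iy_j$. Deleting the coordinates
$y'_{ij}$ therefore maps $\Xi$ bijectively onto the vertices of ${\rm COR}(m)$.

Since $\ell\le\lb$ on $\F$, Lemma~\ref{lem:path} gives
\[
\conv\F\cap\{\ell=\lb\}=\conv\{x^\xi\mid\xi\in\Xi\}.
\]
Consider the linear map
\[
x\mapsto\left(\frac{v_{2i}-\Phi^0_-v_1}{\Phi^0_+-\Phi^0_-}\right)_{i=1}^n ,
\]
which sends $x^\xi$ to $\xi+O(\eps A)$, and follow it by the deletion above. Intersections with affine subspaces
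and linear images preserve $\mathcal K$-lifts. So if $\conv\F$ has a $\mathcal K$-lift for arbitrarily small
$\eps$, then ${\rm COR}(m)$ has one by Lemma~\ref{lem:limit}. For fixed $m$, only finitely many cones violate the
bounds in F2 and F3. For all sufficiently small $\eps$, none of them gives a lift of $\conv\F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cable}}

\begin{proof}
We reduce from \textsc{Partition} \cite{Karp}: given positive integers $a_1,\dots,a_n$ with sum $A$, are there
signs with $\sum_i\sigma_ia_i=0$? Let line $i$ join buses $i$ and $i+1$ and have length $h_i:=\eps a_i$. Here
$\eps:=\eps_0/A^3$ for a small rational constant $\eps_0$. The total length is $H:=\eps A\le\eps_0$.
Constants in this proof depend only on the fixed data, and not on $\eps_0$ once it is small.
The flat profile $V\equiv1$ is feasible.

On a line $j\sim k$ with $k=j+1$ and length $h$, let $J:=(V_j-V_k)/(h\zeta)$ be the series current and let
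$P+\ii Q:=V_jJ^*$. The terminal currents are $J+\ii hb_0V_j/2$ and $-J+\ii hb_0V_k/2$. For bounded $V$ and $J$
we obtain
\begin{subequations}
\begin{align}
\max\{\ell_{jk},\ell_{kj}\}&=|J|^2+hb_0|Q|+O(h^2),\label{eq:amp}\\
v_j-v_k&=2h(r_0P+x_0Q)-h^2|\zeta|^2|J|^2 .\label{eq:drop}
\end{align}
\end{subequations}
The line loses real power $hr_0|J|^2$. Define the shortfall
\[
\Lambda:=r_0\overline I^2H-\sum_jp_j=r_0\sum_ih_i\big(\overline I^2-|J_i|^2\big).
\]

Suppose a partition $\sigma$ exists. Prescribe $|V_1|=1$ and
\[
|V_{i+1}|=|V_i|-\sigma_ir_0\overline Ih_i,\qquad|J_i|=\overline I-Kh_i^2,
\]
with a constant $K$ to be chosen. Then $v_{n+1}=1$ and all voltage limits hold. Write
$\zeta=|\zeta|e^{\ii\vartheta}$ and $P+\ii Q=|V_j||J|e^{\ii\varphi}$. The prescribed magnitudes are realized on
line $i$ if $\varphi$ solves \eqref{eq:drop}, which takes the form
\[
\cos(\varphi-\vartheta)=\sigma_i\cos\vartheta+O(h).
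\]
The hidden constant does not depend on $K$ as long as $Kh\le1$. Since $0<\vartheta<\pi/2$, there is a solution
within $O(h)$ of $0$ if $\sigma_i=1$ and within $O(h)$ of $\pi$ if $\sigma_i=-1$. Thus $Q=O(h)$. By
\eqref{eq:amp}, both current limits hold if $K$ is chosen large and then $\eps_0$ small. This point of $\F$ has
$\Lambda=O(H^3)$.

Suppose no partition exists, and let $x\in\F$. The limits give $|J|\le\overline I+O(h)$, so $v_j=1+O(H)$ at
every bus. By \eqref{eq:amp} there is a constant $K'$ such that on each line
\[
\eta:=\overline I^2-|J|^2+K'h^2\ \ge\ hb_0|Q|\ \ge\ 0 .
\]
As $Q$ is bounded,
\[
P^2=v_j|J|^2-Q^2=\overline I^2+O(H+\eta+|Q|).
\]
Hence $P=\sigma\overline I+O(H+\eta+|Q|)$ for some sign $\sigma$. Substituting into \eqref{eq:drop} and using
$h|Q|\le\eta/b_0$ gives
\[
v_j-v_k=2\sigma r_0\overline Ih+O(hH+\eta).
\]
Sum over the path, whose ends have equal voltage:
\[
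2r_0\overline I\,\eps\,\Big|\sum_i\sigma_ia_i\Big|=O\Big(H^2+\sum_i\eta_i\Big).
\]
The left side is at least $2r_0\overline I\eps$, while $H^2\le\eps_0\eps$. So $\sum_i\eta_i\ge c_0\eps$ for a
rational constant $c_0>0$. Since $h_i\ge\eps$ and $\eta_i\ge0$,
\[
\Lambda=r_0\sum_ih_i(\eta_i-K'h_i^2)\ge r_0c_0\eps^2-O(H^3).
\]

Finally $H^3=\eps_0\eps^2$. For small $\eps_0$, the minimum of $\Lambda$ over $\F$ is therefore at most
$r_0c_0\eps^2/4$ if a partition exists and at least $3r_0c_0\eps^2/4$ otherwise. Take
$\delta:=r_0c_0\eps^2/5$.
\end{proof}

\end{document}
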